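# Rank Degeneracy and Column Selection: A Short Proof of the Golub–Klema–Stewart Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note deals with the following question. An $m\times n$ matrix $A$ lies within $\varepsilon$ of a matrix of rank $r$, and we keep only $r$ of its columns. How far can their span be from the span of the first $r$ left singular vectors of $A$?

Golub, Klema, and Stewart [3, Theorem 3.1] showed that if the retained columns have smallest singular value $\gamma>0$, then the orthogonal projections onto the two spaces differ by at most $\varepsilon/\gamma$ in the spectral norm. This is the central result of their paper, since it justifies dropping nearly redundant columns from a regression. Our purpose is to give it a simpler proof.

Section 2 recalls the definitions, and Section 3 proves the theorem and compares the proof with its predecessors. Section 4 recovers the two least squares theorems of [3]. Section 5 gives an example showing that the bound is sharp.

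The proof in [3] is brief because it quotes its essential step, a classical formula for the distance between two subspaces of equal dimension. That formula can be read off from the canonical form of a pair of projections [5,7]. The simplest derivation known to us is that of Golub and Van Loan [4, Theorem 2.5.1], which reduces the difference of the projections to two different blocks and then shows that the blocks have the same norm. In the proof below the blocks are transposes of one another, so the second stage disappears.

The device we use is an old one: write a sum of two positive semidefinite matrices as $GG^T$ and pass to the block matrix $G^TG$. Such block matrices are a standard tool for bounding sums of positive operators (see Kittaneh [6]), and they yield the formula $\|P+Q\|=1+\|PQ\|$ of Duncan and Taylor [1] for nonzero orthogonal projections. Fujii and Nakamoto [2] connect that formula with one-sided bounds on a difference of projections. What we add is the observation that in the present problem $G$ is square, so that the device controls both ends of the spectrum at once. We have not seen the theorem proved this way, although so elementary an observation may have been made before. No novelty is claimed for the results themselves.

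All matrices are real. The symbol $\|\cdot\|$ stands for the Euclidean vector norm and the spectral matrix norm. We write $P_X$ for the orthogonal projection onto the column space $R(X)$, and
$$\inf(X)=\min_{\|x\|=1}\|Xx\|.$$
Apart from elementary properties of norms and orthonormal bases, we assume only the existence of the singular value decomposition.

## 2. Numerical Rank

Let $A$ be $m\times n$ with $m\ge n$, and let
$$U^TAV=\begin{pmatrix}\Sigma\\0\end{pmatrix},\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma_1\ge\dots\ge\sigma_n\ge0,$$
with $U$ and $V$ orthogonal. In the terminology of [3], $A$ has *numerical rank* $(\delta,\varepsilon,r)_2$ if
$$r=\min\{\operatorname{rank}(B):\|A-B\|\le\varepsilon\}\tag{2.1}$$
and
$$\varepsilon<\delta\le\sup\{\eta:\|A-B\|\le\eta\Rightarrow\operatorname{rank}(B)\ge r\}.$$
The condition on $\delta$ will not be needed.

Write $U=(U_\varepsilon,\hat U_\varepsilon)$, where $U_\varepsilon$ has $r$ columns. The space $R(U_\varepsilon)$ is called the *$\varepsilon$-section* of $R(A)$. As in [3], numerical rank enters only through the inequality
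$$\|\hat U_\varepsilon^TA\|\le\varepsilon.\tag{2.2}$$

For completeness we give the usual argument. If $r=n$, the left side of (2.2) is zero. Otherwise it is $\sigma_{r+1}$. A matrix $B$ attaining (2.1) has rank $r$, so it annihilates some unit vector $x$ in the span of the first $r+1$ columns of $V$. Hence $\sigma_{r+1}\le\|Ax\|=\|(A-B)x\|\le\varepsilon$.

## 3. The Distance to the ε-Section

A choice of $r$ columns of $A$ is a product $AW$, where $W$ consists of $r$ columns of the identity. The theorem allows any $W$ with orthonormal columns.

**Theorem 3.1** (Golub, Klema, and Stewart). *Suppose that $A$ has numerical rank $(\delta,\varepsilon,r)_2$, that the $n\times r$ matrix $W$ satisfies $W^TW=I$, and that $\gamma=\inf(AW)>0$. Then*
$$\|P_{U_\varepsilon}-P_{AW}\|\le\varepsilon/\gamma.$$

**Proof.** Since $AW$ has rank $r$, there is an $r\times r$ matrix $Z$ such that the columns of $Y=AWZ$ form an orthonormal basis of $R(AW)$. From $\gamma\|Zx\|\le\|Yx\|=\|x\|$ we get $\|Z\|\le1/\gamma$. By (2.2), the matrix $S=\hat U_\varepsilon^TY=(\hat U_\varepsilon^TA)WZ$ therefore satisfies $\|S\|\le\varepsilon/\gamma$.

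Put $G=(Y,\hat U_\varepsilon)$. Since $YY^T=P_{AW}$ and $\hat U_\varepsilon\hat U_\varepsilon^T=I-P_{U_\varepsilon}$,
$$GG^T-I=P_{AW}-P_{U_\varepsilon},\qquad G^TG-I=\begin{pmatrix}0&S^T\\S&0\end{pmatrix}.\tag{3.1}$$
The matrix $G$ is square, so its singular value decomposition $G=LDM^T$ shows that both matrices in (3.1) are orthogonally similar to $D^2-I$. They therefore have the same norm. The second sends $(x,y)$ to $(S^Ty,Sx)$, so this norm is $\|S\|\le\varepsilon/\gamma$. □

The first paragraph of the proof is the estimate of [3], with the matrix square root removed. The simplification lies in the second paragraph, which proves the formula that [3] quotes:
$$\|P_{U_\varepsilon}-P_Y\|=\|\hat U_\varepsilon^TY\|.\tag{3.2}$$

To see what has been saved, consider the derivation of (3.2) in [4]. One completes $Y$ to an orthogonal matrix $(Y,\hat Y)$ and computes
$$U^T(P_{U_\varepsilon}-P_Y)(Y,\hat Y)=\begin{pmatrix}0&U_\varepsilon^T\hat Y\\-\hat U_\varepsilon^TY&0\end{pmatrix}.$$
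The norm of this matrix is the larger of the norms of its two blocks, but only the lower block is controlled by (2.2). One therefore carries out two extremal calculations in the orthogonal matrix $U^T(Y,\hat Y)$, one by columns and one by rows, to find
$$\|\hat U_\varepsilon^TY\|^2=1-\inf(U_\varepsilon^TY)^2,\qquad \|U_\varepsilon^T\hat Y\|^2=1-\inf(Y^TU_\varepsilon)^2.$$
These agree because a square matrix and its transpose have the same singular values.

That derivation uses both facts on which ours rests: the norm of an off-diagonal block matrix, and the equality of the singular values of a square matrix and its transpose. It also needs the completion $\hat Y$, the two-sided transformation, the cosine matrix $U_\varepsilon^TY$, and the two extremal calculations. The two products in (3.1) replace all of these.

The proof also shows why exactly $r$ columns must be taken. With fewer, the bound on $S$ would survive, but $G$ would have more rows than columns. Then $GG^T$ would be singular, and $P_{AW}-P_{U_\varepsilon}$ would have the eigenvalue $-1$ however small $S$ might be.

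## 4. Least Squares Residuals

For an $m$-vector $b$, the residuals of the least squares fits from $R(U_\varepsilon)$ and from $R(AW)$ are
$$\rho_\varepsilon=(I-P_{U_\varepsilon})b,\qquad \rho_W=(I-P_{AW})b.$$
The next two results are Theorems 4.1 and 4.2 of [3]. The first is deduced just as it is there.

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, $\|\rho_\varepsilon-\rho_W\|\le(\varepsilon/\gamma)\|b\|$.*

**Proof.** Apply Theorem 3.1 to $\rho_\varepsilon-\rho_W=(P_{AW}-P_{U_\varepsilon})b$. □

The second says that when $\varepsilon$ is small, only a large coefficient vector can improve appreciably on $\rho_\varepsilon$. The partitioned calculation in [3] can be replaced by one use of the triangle inequality.

**Theorem 4.2.** *If $A$ has numerical rank $(\delta,\varepsilon,r)_2$, then every $n$-vector $x$ satisfies*
$$\varepsilon\|x\|\ge\|\rho_\varepsilon\|-\|b-Ax\|.$$

**Proof.** By (2.2),
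$$\|\rho_\varepsilon\|=\|\hat U_\varepsilon^Tb\|\le\|\hat U_\varepsilon^T(b-Ax)\|+\|\hat U_\varepsilon^TAx\|\le\|b-Ax\|+\varepsilon\|x\|.\qquad\square$$

## 5. An Example

**Example 5.1.** For $\sigma>1$ and $k\ge0$, let
$$A=\begin{pmatrix}\sigma&0\\0&1\end{pmatrix},\qquad W=\frac1{\sqrt{k^2+\sigma^2}}\begin{pmatrix}k\\\sigma\end{pmatrix}.$$
Then $A$ has numerical rank $(\sigma,1,1)_2$, and we may take $\hat U_\varepsilon=(0,1)^T$ and $Y=(k,1)^T/\sqrt{1+k^2}$. From (3.2) and $\gamma=\|AW\|$,
$$\|P_{U_\varepsilon}-P_{AW}\|=\frac1{\sqrt{1+k^2}},\qquad \frac\varepsilon\gamma=\frac{\sqrt{1+k^2/\sigma^2}}{\sqrt{1+k^2}}.$$
By choosing $k$ we can give the distance any value in $(0,1]$, and the bound tends to that value as $\sigma\to\infty$. Thus, for general $W$ with orthonormal columns, the bound of Theorem 3.1 cannot be reduced by any constant factor, even when the two subspaces are close.

## References

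1. J. Duncan and P. J. Taylor, Norm inequalities for C\*-algebras, Proc. Roy. Soc. Edinburgh Sect. A 75 (1975/76) 119–129.

2. M. Fujii and R. Nakamoto, Difference in projections, RIMS Kôkyûroku 1312, Kyoto University (2003).

3. G. Golub, V. Klema, and G. W. Stewart, Rank degeneracy and least squares problems, NBER Working Paper No. 165 (1977).

4. G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, Baltimore (2013).

5. P. R. Halmos, Two subspaces, Trans. Amer. Math. Soc. 144 (1969) 381–389.

6. F. Kittaneh, Norm inequalities for sums of positive operators, J. Operator Theory 48 (2002) 95–103.

7. G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, Boston (1990).
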